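# AKKT-Regularity versus Robinson's Condition in Symmetric Cone Programming: A Finiteness Theorem and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**
In symmetric cone programming, the Approximate-Karush–Kuhn–Tucker (AKKT) condition implies the KKT conditions under AKKT-regularity, an assumption strictly weaker than Robinson's constraint qualification. We bound the difference between the two. For a polynomial constraint $G(x)\in\mathcal K$ over an irreducible symmetric cone, they are equivalent at all feasible points outside finitely many level sets of $G$. A blockwise version holds for products of cones. We then strengthen AKKT by weighting its residual with the power $\alpha\in[0,1]$ of the multiplier norm. The limitation persists for every $\alpha<1/2$. For affine constraints and $\alpha\ge1/2$, the weakest possible constraint qualification suffices. Finally, the weighted condition certifies optimality in all linear programs over $\mathcal K$ exactly when $\alpha\ge1-2^{-\ell}$, where $\ell$ is the rank of $\mathcal K$ minus its number of irreducible factors.

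**Keywords** Symmetric cones · Second-order cones · Sequential optimality conditions · Constraint qualifications · Error bounds

## 1 Introduction

A *nonlinear symmetric cone program* asks for the minimum of a smooth function subject to $G(x)\in\mathcal K$, where $\mathcal K$ is a symmetric cone. Typical choices of $\mathcal K$ are products of half-lines, second-order cones and semidefinite cones. Convergence proofs for this class have traditionally assumed Robinson's *constraint qualification* (CQ), which excludes every linear problem without a strictly feasible point.

Sequential optimality conditions offer a way to weaken this assumption. One shows that the feasible limit points of a method satisfy the *Approximate-Karush–Kuhn–Tucker* (AKKT) condition [3], and then asks when AKKT implies KKT. The weakest CQ with this property is called *AKKT-regularity* or cone continuity [9, 15]. In nonlinear programming the gain is large. For instance, AKKT-regularity holds at every feasible point of every system of linear inequalities.

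This approach was carried over to semidefinite programming in [8], and to symmetric cones by Andreani, Fukuda, Haeser, Santos and Secchin [1]. The latter authors note that AKKT-regularity remains strictly weaker than Robinson's CQ, and they prove that an augmented Lagrangian method for second-order cones generates AKKT points. Sufficient conditions for AKKT-regularity, of sequential constant rank type, were given in [4, 5]. An example in [6] shows that the facial constant rank condition does not imply the sequential one; see also [12, Example 4.5]. Stronger sequential conditions were developed in [1, 2, 7]. These works supply sufficient conditions and separating examples. We know of no earlier result that bounds how much AKKT-regularity can gain over Robinson's CQ for these cones.

In this paper we prove such a bound and determine what it takes to escape it. Let AKKT$_\alpha$ be the AKKT condition with its residual weighted by the power $\alpha\in[0,1]$ of the multiplier norm, so that AKKT$_0$ is AKKT. Our results are the following.

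1. If $\mathcal K$ is irreducible, $G$ is $C^1$ and semialgebraic, and $\alpha<1/2$, then AKKT$_\alpha$-regularity is equivalent to Robinson's CQ outside finitely many level sets of $G$. If instead $G$ is a $C^1$ immersion, there are at most countably many exceptional points. Both statements have blockwise versions (Theorem 3.2).
2. For affine $G$ we characterize AKKT$_\alpha$-regularity completely. From $\alpha=1/2$ on it coincides with Guignard's CQ, so the exponent in the first result is sharp (Theorem 4.1).
3. AKKT$_\alpha$ is sufficient for optimality in all linear programs over $\mathcal K$ if and only if $\alpha\ge1-2^{-\ell}$, where $\ell$ is the rank of $\mathcal K$ minus its number of irreducible factors (Theorem 4.2).

For example, take a standard-form semidefinite program with no positive definite feasible point, whose feasible set is bounded and has more than one point. Then no feasible point is AKKT-regular. Our negative results do not extend to the stronger conditions of [1, 2, 7].

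Section 2 collects the algebraic tools. Section 3 defines the weighted conditions and proves the finiteness theorem. Section 4 treats affine constraints, and Section 5 relates the results to the augmented Lagrangian method. Section 6 concludes.

We write $JG(x)$ for the Jacobian of $G$, $A^*$ for the adjoint of a linear map, and $\operatorname{ri}$ for the relative interior. The projection onto $\mathcal K$ is $[\,\cdot\,]_+$. The space of real symmetric $r\times r$ matrices is $\mathbb S^r$, and $\mathbb L^p=\{(z_0,\bar z)\in\mathbb R^p:\|\bar z\|\le z_0\}$ is the second-order cone.

## 2 Tools from Euclidean Jordan Algebras

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathcal K$; see [13]. We decompose it into simple algebras,
$$\mathcal E=\mathcal E_1\oplus\dots\oplus\mathcal E_m,\qquad \mathcal K=\mathcal K_1\oplus\dots\oplus\mathcal K_m,$$
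and call the summands *blocks*. The cone is *irreducible* when $m=1$. Half-lines, semidefinite cones and the cones $\mathbb L^p$ with $p\ge3$ are irreducible. If $r_i$ is the rank of $\mathcal E_i$, we put
$$\ell:=\sum_{i=1}^m(r_i-1).$$

We use the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. Any other associative inner product is a positive multiple of this one on each block. Such a change only rescales the multipliers, so in examples over $\mathbb L^3$ we use the Euclidean one.

Let $L(u)v=u\circ v$ and $Q(u)=2L(u)^2-L(u^2)$. Both operators are self-adjoint, and
$$Q(e+u/t)=I+\tfrac2tL(u)+\tfrac1{t^2}Q(u).\tag{1}$$
We use the following standard facts [13, Chaps. II–V].

- **(J1)** If $u\in\mathcal K$, then $L(u)$ is positive semidefinite. If $u$ is invertible, then $Q(u)$ is invertible and maps $\mathcal K$ onto itself.
- **(J2)** If $p$ is a primitive idempotent, that is, an idempotent of trace one, then $Q(p)v=\langle p,v\rangle p$ for all $v$.
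- **(J3)** If $p,q$ are orthogonal primitive idempotents of a simple algebra, there is a traceless $v$, orthogonal to both, with $p\circ v=q\circ v=v/2$ and $v^2=p+q$.
- **(J4)** A simple algebra of rank $r$ contains $\mathbb S^r$ as a subalgebra with the same trace. This is immediate from the classification.

**Lemma 2.1** *Let $s\in\mathcal K$.*

*(i) If $w\in\mathcal K$ and $s-\varepsilon w\in\mathcal K$ for some $\varepsilon>0$, then $\operatorname{Im}L(w)\subseteq\operatorname{Im}L(s)$.*

*(ii) If $s_i\ne0$, the primitive idempotents $p\in\mathcal E_i$ with $\langle p,s\rangle>0$ are dense among all primitive idempotents of $\mathcal E_i$.*

*Proof* (i) By (J1), $0\preceq\varepsilon L(w)\preceq L(s)$. Hence $\ker L(s)\subseteq\ker L(w)$, and we take orthogonal complements.

(ii) Suppose that $\langle p,s\rangle=0$. The spectral theorem gives a primitive idempotent $q\in\mathcal E_i$ and $\lambda>0$ with $s-\lambda q\in\mathcal K$. Then $p$ and $q$ are orthogonal. With $v$ from (J3), the element
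$$p_\theta=(\cos^2\theta)\,p+(\sin\theta\cos\theta)\,v+(\sin^2\theta)\,q$$
is an idempotent of trace one. It tends to $p$ as $\theta\to0$, and $\langle p_\theta,s\rangle\ge\lambda\sin^2\theta$. □

We also need Lourenço's extension of Sturm's error bound [17].

**Theorem 2.1** ([14, Theorem 37 and Proposition 38]) *Let $\mathcal W\subseteq\mathcal E$ be a subspace and let $\gamma=2^{-\ell}$. There is $\kappa>0$ such that*
$$\operatorname{dist}(\sigma,\mathcal K\cap\mathcal W)\le\kappa\,\operatorname{dist}(\sigma,\mathcal W)^{\gamma}\,\|\sigma\|^{1-\gamma}\qquad\text{for all }\sigma\in\mathcal K.\tag{2}$$
*The same holds with $\gamma=1/2$ if $\mathcal W$ meets $\operatorname{ri}(\mathcal K\cap\hat y^\perp)$ for some $\hat y\in\mathcal K\cap\mathcal W^\perp$.*

In [14] the bound is stated on bounded sets with exponent $2^{-d}$, where $d$ counts facial reduction steps. One always has $d\le\ell$, and $d\le1$ under the last hypothesis. Form (2) follows by applying that bound to $\sigma/\|\sigma\|$.

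## 3 Nonlinear Constraints over Symmetric Cones

Consider the problem
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ F(x)\quad\text{subject to}\quad G(x)=(G_1(x),\dots,G_m(x))\in\mathcal K,\tag{NSCP}$$
where $F$ and $G$ are of class $C^1$. Let $\Omega$ be its feasible set. Equality constraints may be included as pairs of scalar blocks.

For $x\in\Omega$, define the convex cones
$$N(x):=\mathcal K\cap G(x)^\perp,\qquad \mathcal C(x):=JG(x)^*N(x),\qquad \Lambda(x):=N(x)\cap\ker JG(x)^*.$$
The KKT conditions say that $\nabla F(x)\in\mathcal C(x)$. Robinson's CQ requires $G(x)+JG(x)d\in\operatorname{int}\mathcal K$ for some $d$. By separation, it is equivalent to $\Lambda(x)=\{0\}$.

**Definition 3.1** Block $i$ is *singular* at $x\in\Omega$ if $\sigma_i\ne0$ for some $\sigma\in\Lambda(x)$. The set of singular blocks is denoted by $S(x)$.

Thus Robinson's CQ holds exactly when $S(x)$ is empty.

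### 3.1 A Scale of Optimality Conditions

We call $(y,\sigma)$ a *complementary pair* if $y,\sigma\in\mathcal K$ and $\langle y,\sigma\rangle=0$. The members of such a pair share a Jordan frame and satisfy $y\circ\sigma=0$ [1, Proposition 2.1].

**Definition 3.2** Let $\alpha\in[0,1]$ and $x^*\in\Omega$. Let $\mathcal A_\alpha(x^*)$ be the set of all limits of sequences $JG(x^k)^*\sigma^k$, where $x^k\to x^*$, the pairs $(y^k,\sigma^k)$ are complementary, and
$$(1+\|\sigma^k\|)^\alpha\,\|G(x^k)-y^k\|\to0.\tag{3}$$
The point $x^*$ satisfies *AKKT$_\alpha$* if $\nabla F(x^*)\in\mathcal A_\alpha(x^*)$. It is *AKKT$_\alpha$-regular* if $\mathcal A_\alpha(x^*)=\mathcal C(x^*)$.

The set $\mathcal A_\alpha(x^*)$ contains $\mathcal C(x^*)$ and shrinks as $\alpha$ grows. It is closed, by a diagonal argument. Regularity says precisely that AKKT$_\alpha$ implies KKT for every objective.

We recall the AKKT condition of [1, Definition 3.3]. It asks for $x^k\to x^*$ and $\sigma^k\in\mathcal K$ with $JG(x^k)^*\sigma^k\to\nabla F(x^*)$. In addition, Jordan frames of $\sigma^k$ must converge to a Jordan frame of $G(x^*)$, and the eigenvalues of $\sigma^k$ paired with positive eigenvalues of $G(x^*)$ must eventually vanish. The Complementary-AKKT (CAKKT) condition replaces these spectral requirements by $G(x^k)\circ\sigma^k\to0$.

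**Proposition 3.1** *AKKT$_0$ is equivalent to AKKT. Every local minimizer satisfies AKKT$_1$, and AKKT$_1$ implies CAKKT.*

*Proof* Given an AKKT sequence with frames $\{c_j^k\}$, put $y^k=\sum_j\lambda_j(G(x^*))c_j^k$. Then $y^k\to G(x^*)$, and $(y^k,\sigma^k)$ is complementary for large $k$.

Conversely, suppose (3) holds with $\alpha=0$. Pass to a subsequence along which common frames of $y^k$ and $\sigma^k$ converge. The limit is a frame of $G(x^*)$. Whenever an eigenvalue of $y^k$ has a positive limit, the matching eigenvalue of $\sigma^k$ eventually vanishes.

At a local minimizer, the proofs of [1, Theorems 3.1 and 3.2] give $x^k\to x^*$ and $\sigma^k=\rho_k[-G(x^k)]_+$ such that
$$JG(x^k)^*\sigma^k\to\nabla F(x^*),\qquad\rho_k\|[-G(x^k)]_+\|^2\to0.$$
Then (3) holds with $\alpha=1$ and $y^k=[G(x^k)]_+$.

The last claim follows from $G(x^k)\circ\sigma^k=(G(x^k)-y^k)\circ\sigma^k$. □

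By [1, Theorem 3.3], Robinson's CQ therefore implies AKKT$_\alpha$-regularity for every $\alpha$. The next example shows what can go wrong without it. Up to a sign, its constraint is the one examined at the origin in [6, 12].

**Example 3.1** (Every feasible point is AKKT) Minimize $x$ subject to $G(x)=(x,x,0)\in\mathbb L^3$. For any $x^*\ge0$, take $x^k=x^*$ and
$$\sigma^k=\tfrac12\,(k^2+1,\ 1-k^2,\ -2k),\qquad y^k=\frac{x^*}{k^2+1}\,(k^2+1,\ k^2-1,\ 2k).$$
These pairs are complementary and $JG(x^*)^*\sigma^k=1$. Moreover, $\|\sigma^k\|=O(k^2)$ and $\|y^k-G(x^*)\|=O(1/k)$. So every feasible point satisfies AKKT$_\alpha$ for all $\alpha<1/2$, although only the origin is a KKT point.

### 3.2 The Limits of AKKT-Regularity

In Example 3.1, a multiplier of size $k^2$ is turned through an angle of order $1/k$, and the second-order effect of the turn survives in the limit. We now show that a regular point must absorb such an effect in every singular block.

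**Theorem 3.1** *Let $0\le\alpha<1/2$, let $x^*$ be AKKT$_\alpha$-regular, and let $i\in S(x^*)$. Then*
$$JG_i(x^*)^*\mathcal K_i\subseteq\mathcal C(x^*).\tag{4}$$
*Consequently, $JG_i(x^*)d\in\mathcal K_i$ for every $d$ in the Bouligand tangent cone of $\Omega$ at $x^*$.*

The left side of (4) involves all of $\mathcal K_i$, including the elements that are not complementary to $G_i(x^*)$.

*Proof* Write $z=G(x^*)$ and $A=JG(x^*)$, and omit the argument $x^*$ elsewhere. The cone $\mathcal C=\mathcal A_\alpha$ is closed. Let $V=\mathcal C\cap(-\mathcal C)$ be its lineality space. Fix $s\in\operatorname{ri}\Lambda$ and consider the face
$$\mathcal F=\{w\in\mathcal K: s-\varepsilon w\in\mathcal K\text{ for some }\varepsilon>0\}.$$
Then $\Lambda\subseteq\mathcal F\subseteq N$. In particular, $s_i\neq0$.

We first note that
$$V\subseteq A^*\mathcal F.\tag{5}$$
Indeed, if $v=A^*q=-A^*q'$ with $q,q'\in N$, then $q+q'\in\Lambda\subseteq\mathcal F$, and so $q\in\mathcal F$.

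Fix $u\in\mathcal E$. For large $t$, put $T_t=Q(e+u/t)$ and $y_t=T_t^{-1}z$. Since $T_t$ is a self-adjoint automorphism of $\mathcal K$, the pair $(y_t,T_tq)$ is complementary for every $q\in N$. By (1), $\|y_t-z\|=O(1/t)$. We use these pairs in Definition 3.2 with the constant sequence $x^k=x^*$.

*Step 1.* Take $\sigma_t=T_t(ts)$. Its norm is $O(t)$, so (3) holds. Since $A^*s=0$, formula (1) gives $A^*\sigma_t\to2A^*(u\circ s)$. This limit lies in $\mathcal C$. As $u$ is arbitrary and can be replaced by $-u$, we obtain $A^*(\operatorname{Im}L(s))\subseteq V$. Lemma 2.1(i) then gives
$$A^*(u\circ w)\in V\qquad\text{for all }u\in\mathcal E,\ w\in\mathcal F.\tag{6}$$

*Step 2.* By (5) and (6), there is $w\in\mathcal F$ with $A^*(w+2u\circ s)=0$. Now take
$$\sigma_t=T_t(t^2s+tw)=t^2s+t\,(w+2u\circ s)+\big(2u\circ w+Q(u)s\big)+t^{-1}Q(u)w.$$
Its norm is $O(t^2)$, so the expression in (3) is $O(t^{2\alpha-1})$ and tends to zero. The first two terms lie in $\ker A^*$. Therefore
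$$A^*\big(2u\circ w+Q(u)s\big)\in\mathcal A_\alpha=\mathcal C.$$
By (6), the vector $-2A^*(u\circ w)$ also belongs to $\mathcal C$. Adding the two, we get
$$A^*Q(u)s\in\mathcal C\qquad\text{for all }u\in\mathcal E.\tag{7}$$

*Step 3.* Apply (7) to a primitive idempotent $u=p\in\mathcal E_i$. By (J2), $A^*p\in\mathcal C$ whenever $\langle p,s\rangle>0$. Lemma 2.1(ii) and the closedness of $\mathcal C$ extend this to every primitive idempotent of $\mathcal E_i$. These generate the convex cone $\mathcal K_i$, which proves (4).

Finally, let $d$ be tangent to $\Omega$ at $x^*$. For $q\in N$, the function $\langle q,G(\cdot)\rangle$ is nonnegative on $\Omega$ and vanishes at $x^*$. Hence $\langle v,d\rangle\ge0$ for all $v\in\mathcal C$. By (4) and self-duality, $JG_i(x^*)d\in\mathcal K_i$. □

Step 1 is akin to the tangent-space condition in Pataki's description of badly behaved semidefinite systems [16]. Step 2 is what forces (4), and it leads to the main result.

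**Theorem 3.2** *Let $R$ be the set of feasible points that are AKKT$_\alpha$-regular for some $\alpha<1/2$.*

*(i) If $G$ is $C^1$ and semialgebraic, then for each block $i$ the set*
$$\{G_i(x): x\in R,\ i\in S(x)\}$$
*is finite.*

*(ii) If $G$ is $C^1$, there are at most countably many $x\in R$ such that $S(x)\ne\emptyset$ and the map $d\mapsto(JG_i(x)d)_{i\in S(x)}$ is injective.*

*Proof* (i) Let $Z_i$ be the set of feasible points at which inclusion (4) holds. By Theorem 3.1, it suffices to show that $G_i(Z_i)$ is finite.

The cone $\mathcal K$ and the maps $G$ and $JG$ are semialgebraic. By the Tarski–Seidenberg theorem, so is $Z_i$. Hence $Z_i$ is a finite union of connected smooth submanifolds [11, Proposition 2.9.10]. Let $M$ be one of them and let $d$ be tangent to $M$ at $x$. Both $d$ and $-d$ are tangent to $\Omega$. The last paragraph of the preceding proof uses only (4), so it gives
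$$JG_i(x)d\in\mathcal K_i\cap(-\mathcal K_i)=\{0\}.$$
Thus $G_i$ is constant on $M$.

(ii) Let $x$ be such a point. Put $D=S(x)$ and $h_D=\sum_{i\in D}\operatorname{tr}G_i$. If $d\ne0$ is tangent to $\Omega$ at $x$, the elements $JG_i(x)d$ with $i\in D$ lie in their cones and are not all zero. Hence $\langle\nabla h_D(x),d\rangle>0$. It follows that $x$ is a strict local minimizer of $h_D$ on $\Omega$.

Consequently, $x$ is the unique minimizer of $h_D$ on $\Omega\cap B$ for some ball $B$ with rational center and radius. There are only countably many pairs $(D,B)$. □

For a scalar block, part (i) is trivial, since a singular scalar constraint must be active. This is why the obstruction is invisible in nonlinear programming. For a single nonpolyhedral block, it leaves little room.

**Corollary 3.1** *Let $\mathcal K$ be irreducible. If $G$ is $C^1$ and semialgebraic, then AKKT-regularity and Robinson's CQ are equivalent at all feasible points outside finitely many level sets of $G$. If $G$ is a $C^1$ immersion, they are equivalent at all but countably many feasible points.*

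The same limitation applies to every CQ under which AKKT implies KKT. In particular, it applies to the conditions seq-CRCQ and seq-CPLD of [4]. For a single polynomial semidefinite constraint, each of them implies Robinson's CQ outside finitely many level sets of $G$.

**Example 3.2** (The hypotheses of Theorem 3.2 are needed) Let $\varphi:\mathbb R\to(0,\infty)$ be smooth, and consider
$$G(x)=\operatorname{Diag}(x_2+\varphi(x_1),\ x_2,\ 0)\succeq0.$$
Robinson's CQ fails at every feasible point. At $x^*=(a,0)$ we have $\mathcal C(x^*)=\mathbb R_+(0,1)$, and in general
$$JG(x)^*\sigma=\sigma_{11}(\varphi'(x_1),1)+\sigma_{22}(0,1).$$
If such vectors converge, then $\sigma_{11}$ and $\sigma_{22}$ stay bounded. So $x^*$ is AKKT-regular whenever $\varphi'(a)=0$.

Polynomials $\varphi$ thus give arbitrarily many exceptional values of $G$. A strictly increasing $C^\infty$ function whose derivative vanishes on a Cantor set gives uncountably many. Also, the immersion $G(x)=\operatorname{Diag}(e^x,\sin x,-\sin x)$ has countably infinitely many exceptional points. Indeed, at each $x\in\pi\mathbb Z$, Robinson's CQ fails and $\mathcal C(x)=\mathbb R$.

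## 4 Affine Constraints

In this section $G$ is affine, with Jacobian $A$. We fix $x^*\in\Omega$ and put $z=G(x^*)$. The subspace
$$\mathcal W:=\ker A^*\cap z^\perp=\{\sigma:\langle\sigma,G(x)\rangle=0\text{ for all }x\in\mathbb R^n\}$$
does not depend on $x^*$. Neither do $\Lambda=\mathcal K\cap\mathcal W$ and the set $S$ of singular blocks.

The linear objectives that are minimized at $x^*$ form the closed cone
$$\mathcal M(x^*):=\{v:\langle v,x-x^*\rangle\ge0\text{ for all }x\in\Omega\}.$$
By Proposition 3.1,
$$\mathcal C(x^*)\subseteq\mathcal M(x^*)\subseteq\mathcal A_\alpha(x^*)\qquad(0\le\alpha\le1).\tag{8}$$
We say that *Guignard's CQ* holds if $\mathcal C(x^*)=\mathcal M(x^*)$. Since $\Omega$ is convex, this means that KKT holds for every $C^1$ objective with a local minimum at $x^*$. No CQ can be weaker.

### 4.1 The Exponent Needed for Regularity

The next lemma converts an error bound for the cone $\Lambda$ into a certificate of optimality.

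**Lemma 4.1** *If (2) holds for $\mathcal W$ with some $\gamma\in(0,1]$, then $\mathcal A_\alpha(x^*)=\mathcal M(x^*)$ for all $\alpha\in[1-\gamma,1]$.*

*Proof* Let $A^*\sigma^k\to v$ along sequences as in Definition 3.2. Put $\delta^k=y^k-G(x^k)$ and $\tau_k=\langle\sigma^k,z\rangle\ge0$. Complementarity gives
$$0=\tau_k+\langle A^*\sigma^k,x^k-x^*\rangle+\langle\sigma^k,\delta^k\rangle,$$
and the middle term tends to zero. For each $s\in\Lambda$ we have $\langle s,\delta^k\rangle=\langle s,y^k\rangle\ge0$. Choosing for $s$ the projection of $\sigma^k$ onto $\Lambda$, we obtain
$$\tau_k\le\langle s-\sigma^k,\delta^k\rangle+o(1)\le\operatorname{dist}(\sigma^k,\Lambda)\,\|\delta^k\|+o(1).$$

The subspace $\mathcal W$ is the kernel of $\sigma\mapsto(A^*\sigma,\langle\sigma,z\rangle)$, so $\operatorname{dist}(\sigma^k,\mathcal W)=O(1+\tau_k)$. By (2) and (3), for some constant $\kappa'$,
$$\tau_k\le\kappa'(1+\tau_k)^\gamma\,\|\sigma^k\|^{1-\gamma}\|\delta^k\|+o(1)\le o(1)\,(1+\tau_k).$$
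Hence $\tau_k\to0$. For $x\in\Omega$,
$$\langle A^*\sigma^k,x-x^*\rangle=\langle\sigma^k,G(x)\rangle-\tau_k\ge-\tau_k.$$
Thus $v\in\mathcal M(x^*)$. The reverse inclusion is in (8). □

**Theorem 4.1** *Let $G$ be affine and let $x^*\in\Omega$.*

*(i) For $0\le\alpha<1/2$, the point $x^*$ is AKKT$_\alpha$-regular if and only if Guignard's CQ holds at $x^*$ and*
$$G_i(x)-G_i(x^*)\in\mathcal K_i\qquad\text{for all }x\in\Omega,\ i\in S.\tag{9}$$

*(ii) For $1/2\le\alpha\le1$, the point $x^*$ is AKKT$_\alpha$-regular if and only if Guignard's CQ holds at $x^*$.*

*Proof* Regularity implies Guignard's CQ by (8). For $\alpha<1/2$ it also implies (9), by Theorem 3.1 with $d=x-x^*$. For the two converses, assume that $\mathcal C=\mathcal M$. In particular, $\mathcal C$ is closed.

(i) By (9), $A^*\mathcal K_i\subseteq\mathcal M=\mathcal C$ for all $i\in S$. Let $A^*\sigma^k\to v$ along sequences as in Definition 3.2. Write $\sigma^k=s^k+q^k$, where $s^k$ is supported on the singular blocks and $q^k$ on the others. Then $A^*s^k\in\mathcal C$, $\langle q^k,y^k\rangle=0$ and $y^k\to z$.

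Suppose that $\|q^k\|\to\infty$ along a subsequence, and let $q$ be a limit point of $q^k/\|q^k\|$ along it. Then $q\in N\setminus\{0\}$, and $-A^*q$ is a limit point of $A^*s^k/\|q^k\|$. So $-A^*q=A^*q'$ for some $q'\in N$. The element $q+q'\in\Lambda$ then has a nonzero component outside $S$, a contradiction.

Hence a subsequence of $q^k$ converges to some $q\in N$. Then $v-A^*q\in\mathcal C$, and therefore $v\in\mathcal C$.

(ii) Choose $\hat x\in\operatorname{ri}\Omega$ and put $\hat y=G(\hat x)\in\mathcal K\cap\mathcal W^\perp$. Take $q\in\operatorname{ri}(\mathcal K\cap\hat y^\perp)$. The affine function $\langle q,G(\cdot)\rangle$ is nonnegative on $\Omega$ and vanishes at $\hat x$, so it vanishes on $\Omega$. Hence $q\in N$ and $-A^*q\in\mathcal M=\mathcal C$.

Choose $q'\in N$ with $A^*(q+q')=0$. Then $q+q'\in\mathcal W$, which forces $\langle q',\hat y\rangle=0$. Thus
$$q+q'\in\mathcal W\cap\operatorname{ri}(\mathcal K\cap\hat y^\perp).$$
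Theorem 2.1 gives (2) with $\gamma=1/2$, and Lemma 4.1 gives $\mathcal A_\alpha=\mathcal M=\mathcal C$. □

In Example 3.1, the map $G$ is injective, Robinson's CQ fails everywhere, and Guignard's CQ holds on the whole feasible half-line. All feasible points are therefore AKKT$_{1/2}$-regular. So both parts of Theorem 3.2 fail at $\alpha=1/2$.

Below that exponent, (9) requires $G_i(x^*)$ to be the least element of $G_i(\Omega)$ in the order defined by $\mathcal K_i$. Often there is no such element.

**Corollary 4.1** *Let $G$ be affine with all blocks singular. If $\Omega$ is bounded and has at least two points, then no feasible point is AKKT$_\alpha$-regular for any $\alpha<1/2$.*

*Proof* If (9) holds and $x\in\Omega\setminus\{x^*\}$, then $A(x-x^*)\in\mathcal K$. The whole ray $x^*+\mathbb R_+(x-x^*)$ is then feasible, contradicting boundedness. □

All blocks are singular when $\mathcal K$ is irreducible and there is no strictly feasible point. The same is true for a feasible system $X\succeq0$, $\mathcal BX=b$ with no positive definite solution. There the matrix block is singular by separation, and the two scalar blocks of an equation are always singular.

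**Example 4.1** (Theorem 4.1(ii) needs affine constraints) Let $G(x)=(1,\cos x,\sin x)\in\mathbb L^3$ and $x^*=0$. Every point is feasible, so KKT holds at every local minimizer, and $\mathcal C(0)=\{0\}$. Given $v\in\mathbb R$, put $\theta=-v/t$ and
$$y_t=(1,\cos\theta,\sin\theta),\qquad\sigma_t=t\,(1,-\cos\theta,-\sin\theta).$$
These pairs are complementary, $JG(0)^*\sigma_t\to v$, and $\|y_t-G(0)\|=O(1/t)$. Hence $\mathcal A_\alpha(0)=\mathbb R$ for every $\alpha<1$.

### 4.2 The Exponent Needed for Sufficiency

We now assume no CQ and ask when AKKT$_\alpha$ certifies optimality. The lower bound adapts Sturm's chain of square roots [17], placing it in the multipliers and pairing it with a suitable primal sequence.

**Theorem 4.2** *Let $\mathcal K$ be a symmetric cone and let $\alpha\in[0,1]$. The following are equivalent.*

*(a) $\alpha\ge1-2^{-\ell}$.*

*(b) For every $n$, every affine $G:\mathbb R^n\to\mathcal E$ and every convex $C^1$ objective, the AKKT$_\alpha$ points are exactly the global minimizers.*

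*(c) Statement (b) holds for linear objectives.*

*Proof* Theorem 2.1 and Lemma 4.1 show that (a) implies (b), and (b) clearly implies (c). It remains to refute (c) when $\alpha<1-2^{-\ell}$. In that case $\ell\ge1$.

By (J4), we may work inside the subalgebras $\mathbb S^{r_i}\subseteq\mathcal E_i$. All components in blocks of rank one are set to zero. From each remaining block take the first $r_i-1$ coordinate vectors of $\mathbb R^{r_i}$, and list all these vectors as $a_1,\dots,a_\ell$. Let $b_j$ be the last coordinate vector of the block containing $a_j$. In that block define
$$P_j=a_ja_j^T,\qquad U_j=\tfrac12(a_jb_j^T+b_ja_j^T),\qquad B_j=b_jb_j^T.$$

Consider the linear problem in the variables $x_0,\dots,x_{\ell-1}$:
$$\text{Minimize}\ \ x_0\quad\text{subject to}\quad G(x)=(1+x_0)P_1+\sum_{j=1}^{\ell-1}x_j\,(P_{j+1}-U_j)\in\mathcal K.$$
The origin is feasible. It is not optimal, because $(-1,0,\dots,0)$ is feasible too. We show that it satisfies AKKT$_\alpha$.

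For $t\ge1$, put $\theta_j=t^{-2^{-j}}$ and $\xi_j=2^j\,t^{-1+2^{-j}}$. Then $\xi_0=1$ and
$$t\theta_1^2=1,\qquad\theta_{j+1}^2=\theta_j,\qquad 2\theta_j\xi_{j-1}=\xi_j,\qquad\theta_j^2\xi_{j-1}=2^{j-1}/t.\tag{10}$$
In each block $i$ of rank at least two, let $w_i$ be the vector whose last coordinate is $1$ and whose coordinate along each $a_j$ of that block is $\theta_j$. Let $\sigma_t\in\mathcal K$ have components $t\,w_iw_i^T$. Then $\|\sigma_t\|=O(t)$, and (10) gives
$$\langle\sigma_t,P_1\rangle=1,\qquad\langle\sigma_t,P_{j+1}-U_j\rangle=t(\theta_{j+1}^2-\theta_j)=0.$$
So $A^*\sigma_t$ is exactly the gradient of the objective.

Next, put $x_t=(0,\xi_1,\dots,\xi_{\ell-1})$, which tends to $0$ as $t\to\infty$, and
$$y_t=\sum_{j=1}^{\ell}\xi_{j-1}\,(a_j-\theta_jb_j)(a_j-\theta_jb_j)^T\in\mathcal K.$$
Each vector $a_j-\theta_jb_j$ is orthogonal to the vector $w_i$ of its block, so $(y_t,\sigma_t)$ is complementary. Expanding and using (10), we find
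$$y_t-G(x_t)=-\xi_\ell U_\ell+\frac1t\sum_{j=1}^\ell2^{j-1}B_j=O\big(t^{-1+2^{-\ell}}\big).$$
The expression in (3) is therefore $O(t^{\alpha-1+2^{-\ell}})$, which tends to zero. □

The threshold is $0$ for the nonnegative orthant and $1-2^{1-r}$ for the cone of $r\times r$ positive semidefinite matrices. For a product of $q$ second-order cones of dimension at least three with any orthant, it is $1-2^{-q}$. In particular, the unweighted AKKT condition certifies optimality in all linear programs over $\mathcal K$ only when $\mathcal K$ is polyhedral.

## 5 An Algorithm that Attains the Exponent One

The restrictions above concern what can be deduced from AKKT. The augmented Lagrangian method of [1] itself does better, and it already computes the residual in (3).

Written for a general symmetric cone, [1, Algorithm 5.1] uses bounded estimates $\hat\mu^k\in\mathcal K$ and penalties $\rho_k>0$. It produces points $x^k$ such that
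$$\sigma^k=[\hat\mu^k-\rho_kG(x^k)]_+,\qquad\nabla F(x^k)-JG(x^k)^*\sigma^k\to0.$$
With $v^k=(\sigma^k-\hat\mu^k)/\rho_k$ and a fixed $\tau\in(0,1)$, the penalty is kept if $\|v^k\|\le\tau\|v^{k-1}\|$. Otherwise it is multiplied by a fixed factor greater than one.

The following proposition records what the Łojasiewicz argument of [10] and [1, Theorem 5.3] gives on our scale; see also [2, 7].

**Proposition 5.1** *Let $x^*$ be a feasible limit point of $\{x^k\}$ and let $P(x)=\|[-G(x)]_+\|^2$. Assume that $P(x)\le\psi(x)\|\nabla P(x)\|$ near $x^*$, where $\psi(x)\to0$ as $x\to x^*$. Then $x^*$ satisfies AKKT$_1$. The assumption always holds when $G$ is affine.*

*Proof* Put $y^k=[G(x^k)-\hat\mu^k/\rho_k]_+$. By Moreau's decomposition, $(y^k,\sigma^k)$ is complementary and $y^k-G(x^k)=v^k$. If the penalties are bounded, then $v^k\to0$ and $\sigma^k=\hat\mu^k+\rho_kv^k$ is bounded, which gives (3).

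Otherwise $\rho_k\to\infty$. We work along a subsequence with $x^k\to x^*$. Since the projection is nonexpansive, $\sigma^k-\rho_k[-G(x^k)]_+$ is bounded. Hence so is
$$\rho_k\nabla P(x^k)=-2\rho_kJG(x^k)^*[-G(x^k)]_+.$$
The assumption now gives $\rho_kP(x^k)\to0$.

Let $\eta_k=P(x^k)^{1/2}+\|\hat\mu^k\|/\rho_k$. Nonexpansiveness gives $\|v^k\|\le\eta_k$ and $\|\sigma^k\|\le\rho_k\eta_k$. Therefore
$$(1+\|\sigma^k\|)\,\|v^k\|\le\eta_k+\rho_k\eta_k^2\to0.$$
For affine $G$, the function $P$ is convex, so one may take $\psi(x)=\|x-x^*\|$. □

Thus, for affine constraints, the feasible limit points of the method are KKT points under Guignard's CQ alone. On the problems of Corollary 4.1, no CQ can yield this conclusion from the AKKT condition.

## 6 Conclusions

For polynomial constraints over an irreducible symmetric cone, AKKT-regularity improves on Robinson's CQ only on finitely many level sets of the constraint function. This bounds every CQ that works by turning AKKT into KKT, so further progress there requires a stronger sequential condition.

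For affine constraints, we determined exactly how much weight on the multiplier norm is needed. The exponent $1/2$ is the least that reduces the required CQ to Guignard's in general. The exponent $1-2^{-\ell}$ is the least that certifies optimality in all linear programs over a given cone. Theorem 3.1 relies on the automorphisms of a symmetric cone, and we do not know whether a similar finiteness statement holds for other nonpolyhedral cones.
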